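# Generating Gaussian Random Variables Over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network observe i.i.d. copies of correlated sources. They must produce outputs whose joint law with the sources is close in total variation to a prescribed i.i.d. law. We treat the case where that law is a nondegenerate Gaussian, with vectors of any dimension at each node. For two nodes we determine the rate region, with any rate of common randomness and no limit on the number of rounds. It is given by a convex log-determinant program, and three rounds suffice. Without common randomness the least sum rate is $\sum_l\operatorname{artanh}\sigma_l$, where the $\sigma_l$ are the canonical correlations of an explicit Gaussian pair. We then consider $m$ nodes without common randomness, on any connected network whose links have equal capacity in both directions. We prove that the cut-set bound built from the two-node formula is tight within a factor $O(m^8)$, whatever the dimensions and covariances. A factor of order $\sqrt m$ is unavoidable.

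## I. Introduction

Gohari and Anantharam [1], extending [2], [3], asked which link rates allow a network to generate dependent random variables. They gave inner and outer bounds for two nodes, including an outer bound that does not depend on the number of rounds. They also pointed out that a two-node converse applies to every cut of a larger network. This raises two questions. What is the two-node region when interaction is unlimited? How much of a general network do its cuts determine?

For finite alphabets and a fixed number of rounds, Yassaee, Gohari and Aref [4] found the two-node region. Their formula has one auxiliary variable per round, so unlimited interaction gives an infinite union. This union can be approximated in the case of function computation [5], [6], but it does not stabilize even for the AND of two bits [7]. As for cuts, they determine multicommodity flow in undirected networks within a logarithmic factor [8]. For computation they can be much weaker [9], and in randomized communication complexity they can be exponentially loose with three players [10].

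We address both questions for nondegenerate jointly Gaussian sources and outputs.

* **Two nodes.** We find the exact region (Theorems 1 and 4). It equals the region of a problem with *independent* sources, in which each source has its conditional covariance given the other. Three rounds suffice.
* **Any number of nodes.** Suppose that the network is connected, its links have equal capacity in both directions, and there is no common randomness. Then the explicit cut conditions are necessary, and they are sufficient after multiplication by $O(m^8)$ (Theorems 3 and 5). The sources may be correlated, and every node may have both a source and an output.

Wyner's common information [11] of Gaussian vectors was computed in [12], and exact one-way Gaussian synthesis is studied in [13]. The closest interactive result that we know is due to Rezagah and Erkip [14]. They consider common reconstruction of linear functions of two Gaussian sources, and conclude that two simultaneous messages suffice. Theirs is a distortion problem, in which no joint law is prescribed.

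The difficulty in our converse is that the two nodes remain dependent given the transcript. We join their sources by a Gaussian Markov chain and average a covariance matrix along it. The off-diagonal block of this matrix is constant along the chain. It is a matrix version of the conserved energy of a Schrödinger bridge, and our Lemma 1 is a relative of the energy–transport inequality of Conforti and Tamanini [15]. Our codes use Poisson matching [16], layered soft covering as in [1], and the linear hashing idea of Körner and Marton [17], which was adapted to Gaussian sources in [18].

Section II fixes the model. Sections III and IV state the converse and achievability results, and Section V proves them. The lemmas are proved in the appendices.

## II. Definitions

Logarithms are natural, $|A|$ is the determinant, and $\mathsf h(A)=\frac12\log|2\pi eA|$. Bold letters denote blocks of length $n$.

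Node $i$ has a source vector $X_i$ and an output vector $Y_i$, either of which may have dimension zero. Put $V_i=(X_i,Y_i)$. **Throughout, the target law $q$ of $V=(V_1,\dots,V_m)$ is centered Gaussian with covariance $\Sigma\succ0$.** Write $N=\operatorname{Cov}(Y|X)$.

A code of length $n$ is a finite sequence of countably valued messages. Their number, senders and receivers are fixed in advance and may depend on $n$. Each message, and each final output $\hat{\mathbf Y}_i$, is a function of the node's source block, its private randomness and the messages it has received. The entropies of the messages from $i$ to $j$ sum to at most $nR_{ij}$. In the two-node problem both nodes also know an independent discrete variable $\omega$ with $H(\omega)\le nR_0$.

The rates are *achievable* if there are codes for which the total variation distance between the law of $(\mathbf X,\hat{\mathbf Y})$ and $q^{\otimes n}$ tends to zero. They are *admissible* if they lie in the closure of the achievable set.

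*The decoupled law.* For two nodes, let $\Sigma_{i|j}=\operatorname{Cov}(X_i|X_j)$ and write
$$\operatorname{Cov}(X)^{-1}=\begin{pmatrix}\Sigma_{1|2}^{-1}&-M\\-M^T&\Sigma_{2|1}^{-1}\end{pmatrix}.$$
Let $\tilde q$ be the law obtained by feeding *independent* inputs $X_1\sim\mathcal N(0,\Sigma_{1|2})$ and $X_2\sim\mathcal N(0,\Sigma_{2|1})$ into the channel $q(y|x)$. Let $\tilde\Sigma$ be its covariance, and let $\mathcal M$ be the symmetric matrix with $v^T\mathcal Mv=2x_1^TMx_2$. Then
$$\Sigma^{-1}=\tilde\Sigma^{-1}-\mathcal M,\qquad |\tilde\Sigma|=|\Sigma_{1|2}|\,|\Sigma_{2|1}|\,|N|.\tag{1}$$

Let $\mathcal K(\tilde\Sigma)$ be the set of block-diagonal matrices $K=K_1\oplus K_2$ with $0\prec K\preceq\tilde\Sigma$. Here $K_i$ is indexed by $V_i$, and $K_i^x$ denotes its $X_i$ block. Define $\mathcal R$ as the set of nonnegative triples $(R_0,R_{12},R_{21})$ such that, for some $K\in\mathcal K(\tilde\Sigma)$,
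$$R_{12}\ge\frac12\log\frac{|\Sigma_{1|2}|}{|K_1^x|},\qquad R_{21}\ge\frac12\log\frac{|\Sigma_{2|1}|}{|K_2^x|},\qquad R_0+R_{12}+R_{21}\ge\frac12\log\frac{|\tilde\Sigma|}{|K_1||K_2|}.\tag{2}$$
This set is convex. It is closed because the last inequality keeps $K$ away from singular matrices.

Finally, let $\sigma_l$ be the canonical correlations of $V_1$ and $V_2$ under $\tilde q$, and put
$$\mathsf C=\sum_l\operatorname{artanh}\sigma_l=\frac12\sum_l\log\frac{1+\sigma_l}{1-\sigma_l}.$$

*Cuts.* For a set $S$ of nodes, $\mathsf C(S)$ is the value of $\mathsf C$ when $S$ and $S^c$ are each merged into one node. A network is *symmetric* if $R_{ij}=R_{ji}=c_{ij}$ for all $i,j$. We then write $c(S)=\sum_{i\in S,\,j\notin S}c_{ij}$.

## III. Statement of the Results

### A. Converse results

• *The case of two nodes:*

**Theorem 1.** With no restriction on the number of rounds, every admissible triple lies in $\mathcal R$. In particular, $R_0+R_{12}+R_{21}\ge\mathsf C$.

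The proof rests on the following extremal inequality.

**Theorem 2.** Take any $M$ and any $\tilde\Sigma\succ0$ with $\tilde\Sigma^{-1}-\mathcal M\succ0$, and put $\Sigma=(\tilde\Sigma^{-1}-\mathcal M)^{-1}$. Let $F$ be discrete, and let $\mathbf V=(V(1),\dots,V(n))$ have finite $h(\mathbf V|F)$. Suppose that its density given $F=f$ has the form
$$a_f(\mathbf v_1)\,b_f(\mathbf v_2)\exp\sum_{t=1}^n x_1(t)^TMx_2(t),\tag{3}$$
and that $\bar\Sigma:=\frac1n\sum_t\mathbb E\operatorname{Cov}(V(t)|F)\preceq\Sigma$. Then some $K\in\mathcal K(\tilde\Sigma)$ satisfies, for both $(i,j)=(1,2)$ and $(2,1)$,
$$h(\mathbf X_i|\mathbf X_j,F)\le n\,\mathsf h(K_i^x),\qquad h(\mathbf V_i|\mathbf V_j,F)\le n\,\mathsf h(K_i).$$

*Discussion:* Theorem 3 of [1] removes the rounds by retaining the inequality $I(X_1;X_2|F)\le I(X_1;X_2)$. We retain the factorization (3) instead. When $M=0$, Theorem 2 is just the Gaussian maximum entropy bound, so its content lies in the case of correlated sources.

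• *The case of $m$ nodes:*

**Theorem 3.** Consider symmetric networks without common randomness.

(a) If the network is admissible, then $2c(S)\ge\mathsf C(S)$ for every $S$.

(b) For every $m\ge3$ there are a Gaussian target and a star network with $c(S)\ge\mathsf C(S)$ for every $S$, such that multiplying all capacities by any factor less than $\frac{\log2}{8}\sqrt{m-1}$ gives an inadmissible network.

## IV. Achievability Results

**Theorem 4.** Every point of $\mathcal R$ is a limit of triples that are achievable with three rounds of fixed-length messages.

**Corollary 1.** The admissible region for two nodes is $\mathcal R$, both for unlimited interaction and for every fixed number $r\ge3$ of rounds. For $R_0=0$, the least value of $R_{12}+R_{21}$ is $\mathsf C$.

**Remark 1.** The laws $q$ and $\tilde q$ have the same decoupled law, and hence the same region. The number $\mathsf C$ is Wyner's common information of $V_1$ and $V_2$ under $\tilde q$.

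**Theorem 5.** There is an absolute constant $\kappa$ with the following property. For every nondegenerate Gaussian target, a connected symmetric network on $m$ nodes is achievable without common randomness if
$$c(S)\ge\kappa m^8\,\mathsf C(S)\quad\text{for every }S.$$

**Remark 2.** There is no additive term, and the factor does not depend on the dimensions or on $\Sigma$. We do not determine the best exponent, which lies between $1/2$ and $8$. Networks with three or more nodes and asymmetric links are not covered.

## V. Proofs

For $K_i\succ0$, let $K_i^{\cdot x}$ consist of its $X_i$ columns, and put $K_i^\flat=K_i^{\cdot x}(K_i^x)^{-1}(K_i^{\cdot x})^T$. For two laws $\nu$ and $\gamma$, write $D(A|A')=\mathbb E_\nu D(\nu_{A|A'}\|\gamma_{A|A'})$. The converse uses two lemmas, proved in Appendices A and B.

**Lemma 1.** Let $\gamma$ be a Gaussian law of $(V_1,V_2)$ with mean $\mu$ and precision matrix $P=K_1^{-1}\oplus K_2^{-1}-\mathcal M\succ0$. Let $d\nu=a(v_1)b(v_2)\,d\gamma$ be a probability law with $D(\nu\|\gamma)<\infty$. Put
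$$\Delta=P\,\mathbb E_\nu[(V-\mu)(V-\mu)^T]\,P-P.$$
Then there is $B\succeq0$ with $B_{12}=\Delta_{12}$ such that, for $\{i,j\}=\{1,2\}$,
$$\operatorname{tr}(K_i^\flat B_{ii})\le2D(X_i|X_j),\qquad\operatorname{tr}(K_iB_{ii})\le2D(V_i|V_j).$$

**Lemma 2.** Take codes whose total variation error tends to zero, and let $\delta>0$. The nodes can privately turn their outputs into $\mathbf Y'_i$ so that $\mathbf V'=(\mathbf X,\mathbf Y')$ has finite differential entropy and, for large $n$,
$$\frac1n\sum_t\mathbb E\,V'(t)V'(t)^T\preceq\Sigma+2\delta I,\qquad h(\mathbf Y'|\mathbf X)\ge n\,\mathsf h(N)-o(n).$$

### Proof of Theorem 2

Fix positive weights $w_1,w_2,w_1',w_2'$. Let $K$ maximize
$$\psi(K)=\sum_i\big(w_i\,\mathsf h(K_i^x)+w_i'\,\mathsf h(K_i)\big)$$
over $\mathcal K(\tilde\Sigma)$. A maximizer exists because the set is bounded and $\psi\to-\infty$ at singular matrices. Put $E=K^{-1}-\tilde\Sigma^{-1}\succeq0$ and $P=K^{-1}-\mathcal M=\Sigma^{-1}+E$.

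For each $f$, apply Lemma 1 to the whole block. Take $\nu$ to be the law of $\mathbf V$ given $F=f$, and $\gamma$ to be the Gaussian with the same mean and precision $I_n\otimes P$. The hypothesis holds by (3). Average the $n$ diagonal blocks of the resulting matrices, and then average over $f$. The averages exist by the trace bounds of the lemma. We obtain $B\succeq0$ and $\Delta=P\bar\Sigma P-P$ with equal off-diagonal blocks. Thus $\Theta=B-\Delta=\Theta_1\oplus\Theta_2$ is block diagonal.

In the notation of Lemma 1, let $e=P(V-\mu)$. Then $V_i-\mathbb E_\gamma[V_i|V_j]=K_ie_i$ and $\mathbb E_\nu e_ie_i^T=K_i^{-1}+\Delta_{ii}$. Expanding the Gaussian conditional densities gives
$$D(V_i|V_j)=\mathsf h(K_i)-h(V_i|V_j)+\tfrac12\operatorname{tr}(K_i\Delta_{ii}),$$
$$D(X_i|X_j)=\mathsf h(K_i^x)-h(X_i|X_j)+\tfrac12\operatorname{tr}(K_i^\flat\Delta_{ii}).$$
The averaged conclusion of the lemma is therefore
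$$\begin{aligned}\tfrac1nh(\mathbf V_i|\mathbf V_j,F)&\le\mathsf h(K_i)-\tfrac12\operatorname{tr}(K_i\Theta_i),\\ \tfrac1nh(\mathbf X_i|\mathbf X_j,F)&\le\mathsf h(K_i^x)-\tfrac12\operatorname{tr}(K_i^\flat\Theta_i).\end{aligned}\tag{4}$$

Since $B\succeq0$ and $\bar\Sigma\preceq\Sigma$, we have $\Theta\succeq P-P\Sigma P=-E-E\Sigma E$. Also $E\Sigma E\preceq\|E^{1/2}\Sigma E^{1/2}\|\,E$. Hence $E+\epsilon\Theta\succeq0$ for small $\epsilon>0$, which means that $K(\epsilon)=(K^{-1}+\epsilon\Theta)^{-1}$ lies in $\mathcal K(\tilde\Sigma)$. By maximality,
$$0\ge\frac{d}{d\epsilon}\psi(K(\epsilon))\Big|_{\epsilon=0}=-\frac12\sum_i\big(w_i\operatorname{tr}(K_i^\flat\Theta_i)+w_i'\operatorname{tr}(K_i\Theta_i)\big).$$
By (4), the weighted sum of the four normalized entropies is at most $\max\psi$.

Consider the points of $\mathbb R^4$ that lie coordinatewise below $(\mathsf h(K_1^x),\mathsf h(K_2^x),\mathsf h(K_1),\mathsf h(K_2))$ for some $K\in\mathcal K(\tilde\Sigma)$. They form a closed convex set that is bounded above. Any point outside it is strictly separated from it by nonnegative weights, and by positive weights after a small perturbation. So the vector of normalized entropies lies in this set. ∎

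### Proof of Theorem 1

Take an achievable triple and a small $\eta>0$. By (1), $\Sigma_\eta=\big((1+\eta)^{-1}\tilde\Sigma^{-1}-\mathcal M\big)^{-1}\succ\Sigma$. Apply Lemma 2 with $\delta$ so small that $\Sigma+2\delta I\preceq\Sigma_\eta$.

Let $F$ consist of $\omega$ and all the messages. Given $\omega$, the event $F=f$ is the intersection of two events, each involving only one node's source and private randomness. Hence $\mathbf V'$ has a density of the form (3) given $F=f$.

The same product structure holds for every initial part $F'$ of the transcript. So if the next message $C$ is sent by node 1, then $I(\mathbf X_2;C|\mathbf X_1,F')=0$, while
$$I(\mathbf X_1;C|\mathbf X_2,F')+H(C|\mathbf X,F')=H(C|\mathbf X_2,F')\le H(C).$$
The symmetric statements hold for node 2. Summing over messages gives
$$nR_{12}\ge I(\mathbf X_1;F|\mathbf X_2),\qquad nR_{21}\ge I(\mathbf X_2;F|\mathbf X_1),$$
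$$n(R_0+R_{12}+R_{21})\ge I(\mathbf X_1;F|\mathbf X_2)+I(\mathbf X_2;F|\mathbf X_1)+H(F|\mathbf X).$$
By (3),
$$H(F|\mathbf X)\ge I(F;\mathbf Y'|\mathbf X)=h(\mathbf Y'|\mathbf X)-\sum_ih(\mathbf Y_i'|\mathbf X_i,F),$$
and $h(\mathbf V_i'|\mathbf V_j',F)=h(\mathbf X_i|\mathbf X_j,F)+h(\mathbf Y_i'|\mathbf X_i,F)$. Using Lemma 2 and (1), we get
$$n(R_0+R_{12}+R_{21})\ge n\,\mathsf h(\tilde\Sigma)-h(\mathbf V_1'|\mathbf V_2',F)-h(\mathbf V_2'|\mathbf V_1',F)-o(n).$$
Theorem 2, applied with $(1+\eta)\tilde\Sigma$, now gives (2) up to $o(1)$ for some $K$ with $K/(1+\eta)\in\mathcal K(\tilde\Sigma)$. So the triple is within $O(\eta)$ of the closed set $\mathcal R$. Let $\eta\to0$.

It remains to recall the computation, known from [12], that
$$\min_{K\in\mathcal K(\tilde\Sigma)}\frac12\log\frac{|\tilde\Sigma|}{|K_1||K_2|}=\mathsf C.\tag{5}$$
In canonical coordinates, $|\tilde\Sigma|=\prod_l(1-\sigma_l^2)$. Testing $K\preceq\tilde\Sigma$ on the difference of the $l$th pair of coordinates gives $(K_1)_{ll}+(K_2)_{ll}\le2(1-\sigma_l)$. Unpaired diagonal entries are at most $1$. Hadamard's inequality gives $|K_1||K_2|\le\prod_l(1-\sigma_l)^2$. Equality holds for the diagonal matrices with entries $1-\sigma_l$, and $1$ on unpaired coordinates. ∎

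### Proof of Theorem 3

Part (a) is Theorem 1 applied to $S$ and $S^c$.

For (b), take a star with $k=m-1$ leaves and no sources. Each leaf has a scalar output and the hub has none. Let $N=I-\frac1{2k}\mathbf 1\mathbf 1^T$. A set $S$ of $j$ leaves has at most one nonzero canonical correlation with its complement, and
$$\sigma^2=\frac{j(k-j)}{(2k-j)(k+j)}\le\min\Big\{\frac j{2k},\frac18\Big\}.$$
Thus $\mathsf C(S)\le\sigma/(1-\sigma^2)\le j/\sqrt k$. So capacity $1/\sqrt k$ on every link gives $c(S)\ge\mathsf C(S)$ for all $S$.

Now take any achievable rates, with total $R$. Given all the messages $F$, the outputs of Lemma 2 are independent across nodes. So $\bar N=\frac1n\sum_t\mathbb E\operatorname{Cov}(Y'(t)|F)$ is diagonal, and $\operatorname{tr}\bar N=\mathbf 1^T\bar N\mathbf 1\le k(\frac12+2\delta)$. Therefore
$$R\ge\tfrac1nI(F;\mathbf Y')\ge\mathsf h(N)-\mathsf h(\bar N)-o(1)\ge\frac12\log\frac{1/2}{(1/2+2\delta)^k}-o(1).$$
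If capacity $c$ on every link is admissible, it follows that $2kc\ge\frac{k-1}2\log2$. Hence $c\ge\frac{\log 2}8$. ∎

### Tools for achievability

We first build codes that use *seeds*, meaning unlimited shared randomness independent of the sources. We then replace the seeds by short indices.

**Poisson matching** ([16, Lemma 2], used as in the proof of [16, Theorem 3]). Let a sender know $A$ and a receiver know $A'$. Let $p(u|a)$ and $p'(u|a')$ be conditional densities. Using a shared seed, the sender can compute $U$, with density $p(\cdot|A)$ given $(A,A')$, and a message with $L$ values. From this message the receiver recovers $U$ except with probability at most
$$\mathbb E\min\Big\{1,\frac{p(U|A)}{L\,p'(U|A')}\Big\}.\tag{6}$$

**Lemma 3.** Let $(X,U_1,\dots,U_p,Y)$ be jointly Gaussian with $(X,Y)\sim q$ and with the $U_j$ independent given $X$. Suppose that $\hat{\mathbf U}_j$ is a function of $\mathbf X$ and a seed $\Omega_j$, that the seeds are independent, and that each $(\mathbf X,\hat{\mathbf U}_j)$ is within $o(1)$ of its i.i.d. law. Generate $\hat{\mathbf Y}$ from $(\mathbf X,\hat{\mathbf U})$ by the memoryless channel $p(y|x,u)$. Let
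$$R_j'>I(U_j;Y|X,U_1,\dots,U_{j-1}).$$
Then each $\Omega_j$ can be replaced by a uniformly chosen entry of a fixed list, of any prescribed size at least $e^{nR_j'}$, so that $(\mathbf X,\hat{\mathbf Y})$ is within $o(1)$ of $q^{\otimes n}$. A given failure event of probability $o(1)$ can be kept at probability $o(1)$.

Write $\phi(A)=\log|I+A|$.

**Lemma 4.** Let a set $T$ of at most $m$ nodes share a seed and be joined by a tree of two-way links. Let $\xi$ be a linear function of $X_T$ with covariance $\Xi$, and let $\zeta\sim\mathcal N(0,\Lambda)$ be independent of $X$, with $\Lambda\succ0$. Suppose that each link has rate greater than $\kappa_1m^2\phi(\Lambda^{-1}\Xi)$, where $\kappa_1$ is an absolute constant. Then all nodes of $T$ can compute the same function $\hat{\mathbf U}$ of $\mathbf X_T$ and the seed, such that $(\mathbf X,\hat{\mathbf U})$ is within $o(1)$ of $n$ i.i.d. copies of $(X,\xi+\zeta)$.

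These lemmas are proved in Appendices B and C.

### Proof of Theorem 4

Let $K$ witness (2), and put $E=K^{-1}-\tilde\Sigma^{-1}\succeq0$. Let $U$ be $E^{1/2}V$ plus independent standard Gaussian noise. Given $U$, the vector $V$ has precision $\Sigma^{-1}+E=K^{-1}-\mathcal M$. This has two consequences.

First, $p(y|x,u)=p(y_1|x_1,u)\,p(y_2|x_2,u)$, and
$$r_0:=I(U;Y|X)=\frac12\log\frac{|N|\,|K_1^x|\,|K_2^x|}{|K_1||K_2|}.$$

Second, observing $U$ increases the precision of $X$ by the block-diagonal matrix $A=A_1\oplus A_2$, where $A_i=(K_i^x)^{-1}-\Sigma_{i|j}^{-1}$. Write the law of $U$ given $X$ as $\mathcal N(TX,\Gamma)$, so that $T^T\Gamma^{-1}T=A$. By polar decomposition, $\Gamma^{-1/2}T=OA^{1/2}$ for a partial isometry $O$. Let $F_i=A_i^{1/2}X_i+Z_i$, where $Z_0,Z_1,Z_2$ are independent standard Gaussian vectors. Then we may realize $U$ as
$$U=\Gamma^{1/2}\Big(O\begin{pmatrix}F_1\\F_2\end{pmatrix}+(I-OO^T)Z_0\Big).$$

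Apply (6) with the $n$-fold densities of $F_i$ given $X_i$ and given $X_j$. By the law of large numbers, node $i$ can convey $\mathbf F_i$ at any rate above
$$r_i:=I(X_i;F_i|X_j)=\tfrac12\log\big(|\Sigma_{i|j}|/|K_i^x|\big).$$
Include $\mathbf Z_0$ in the seed. Both nodes then know $\mathbf U$ with high probability, and they generate their outputs privately. By Lemma 3, the seed can be replaced by a uniform index of any rate above $r_0$.

By (1), the right sides of (2) are $r_1$, $r_2$ and $r_0+r_1+r_2$. So, after an arbitrarily small increase of the rates, the index can be assembled from $\omega$ and from random strings sent with the spare link rates. Node 1 sends its string. Node 2 sends its string and its message. Node 1 then sends its message. ∎

Corollary 1 follows from Theorems 1 and 4, equation (5), and $r_0\ge0$.

### Proof of Theorem 5

We group the nodes into nested clusters according to link capacity. We then split both the conditional mean and the noise of $Y$ into layers, one for each level of clustering.

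On positive semidefinite matrices, $\phi$ is monotone and subadditive, and $\phi(tA)\le t\phi(A)$ for $t\ge1$. Also
$$\phi(G^2)\le2\phi(G),\qquad\phi(GAG)\le\phi(A)+2\phi(G).\tag{7}$$
The second inequality follows from $|I+GAG|\le|I+(I+A)^{1/2}G^2(I+A)^{1/2}|\le|I+A|\,|I+G^2|$.

*Step 1: Clusters.* Put $\epsilon=1/(\kappa m^8)$. Let $t_1$ be the least positive capacity, and let $t_{s+1}=4m^2t_s$. Let $\mathcal P_s$ be the partition into components formed by the links of capacity at least $t_{s+1}$. Then $\mathcal P_0$ has one part, and some $\mathcal P_\ell$ consists of singletons. By hypothesis, for $s\ge1$,
$$\sum_{S\in\mathcal P_s}\mathsf C(S)\le\epsilon\sum_{S\in\mathcal P_s}c(S)<\epsilon m^2t_{s+1}=4\epsilon m^4t_s.\tag{8}$$
For a matrix $A$ indexed by $Y$, let $[A]_s$ be its block-diagonal part with respect to $\mathcal P_s$. If $A\succeq0$, then $A\preceq m[A]_s$ by the Cauchy–Schwarz inequality.

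*Step 2: Consequences of the cut conditions.* Let $Q=N^{-1}$. Whenever we work at level $s$, we use coordinates within each $Y_S$, $S\in\mathcal P_s$, that make $[Q]_s=I$. Thus $\operatorname{Cov}(Y_S|X,Y_{S^c})=I$. Put
$$G_S^\circ=(\operatorname{Cov}(Y_S|X_S)-I)^{1/2}.$$

We claim that $\phi(G_S^\circ)\le\mathsf C(S)$. Canonical correlations are the singular values of the normalized off-diagonal block of the precision matrix. Conditioning the decoupled law on $X_S$ restricts that block to a subspace, so it cannot increase them. After this conditioning, $Y_S$ has covariance $I+(G_S^\circ)^2$, and it has covariance $I$ given $V_{S^c}$. The canonical correlations are therefore $g/\sqrt{1+g^2}$, where $g$ runs over the eigenvalues of $G_S^\circ$. The claim follows because $\operatorname{artanh}(g/\sqrt{1+g^2})=\operatorname{arsinh}g\ge\log(1+g)$.

Let $G_S=G_S^\circ+\eta I$ and $G=\bigoplus_SG_S\succ0$. By (8), for small $\eta>0$,
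$$g_s:=\phi(G)<4\epsilon m^4t_s.$$
Since $N_{SS}\succeq I$, the law of total covariance gives
$$N_{SS}\preceq I+G_S^2,\qquad\operatorname{Cov}\big(\mathbb E[Y_S|X]-\mathbb E[Y_S|X_S]\big)\preceq G_S^2.\tag{9}$$
For distinct parts $S$ and $S'$, comparing Schur complements gives
$$Q_{SS'}Q_{S'S}\preceq I-N_{SS}^{-1}\preceq N_{SS}-I\preceq G_S^2.$$
By the singular value decomposition and monotonicity of the matrix square root,
$$\begin{pmatrix}0&Q_{SS'}\\Q_{S'S}&0\end{pmatrix}\preceq G_S\oplus G_{S'}.$$
Summing over the pairs that lie in a common part of $\mathcal P_{s-1}$ gives
$$[Q]_{s-1}\preceq I+mG.\tag{10}$$

*Step 3: Layers of noise.* We define precision matrices $Q_s=[Q]_s+E_s$, block diagonal for $\mathcal P_s$, starting from $E_0=0$. In the coordinates of level $s$, put
$$A=m\big(G+[E_{s-1}]_s\big),\qquad E_s=2A.$$
By (10), $Q_{s-1}\preceq I+A\prec I+2A=Q_s$. Hence $\Lambda_s=Q_{s-1}^{-1}-Q_s^{-1}$ is positive definite and block diagonal for $\mathcal P_{s-1}$, and
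$$\Lambda_s^{-1}\preceq\big((I+A)^{-1}-(I+2A)^{-1}\big)^{-1}=A^{-1}+3I+2A.\tag{11}$$

Let $a_s=\log(|Q_s|/|[Q]_s|)$, so that $a_0=0$ and $a_s=\phi(2A)$. Schur complements are monotone, so the determinant ratio defining $a_{s-1}$ cannot increase when both matrices are restricted to a principal block. This gives $\phi((E_{s-1})_{SS})\le a_{s-1}$ for every $S\in\mathcal P_s$. Therefore $a_s\le2m(g_s+ma_{s-1})$, and by induction
$$a_s\le16\epsilon m^5t_s.$$

*Step 4: Layers of signal.* Let $\mu_s=(\mathbb E[Y_S|X_S])_{S\in\mathcal P_s}$ and $\xi_s=\mu_{s-1}-\mu_s$. Take independent $\zeta_s\sim\mathcal N(0,\Lambda_s)$ and $\zeta_*\sim\mathcal N(0,Q_\ell^{-1})$, and put $U_s=\xi_s+\zeta_s$. The means and covariances telescope, so
$$Y=\mu_\ell+\sum_{s=1}^\ell U_s+\zeta_*\tag{12}$$
has the required law given $X$. Each node knows its block of $\mu_\ell$ and can draw its block of $\zeta_*$ privately.

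The blocks $U_{s,T}$, for $T\in\mathcal P_{s-1}$, are independent given $X$. The mean of $U_{s,T}$ is a linear function of $X_T$. So the nodes of $T$ can generate it by Lemma 4, on a spanning tree of links of capacity at least $t_s$.

To bound the cost, let $\Xi_s=[\operatorname{Cov}\xi_s]_{s-1}$. The $S$ block of $\xi_s$ is a conditional expectation of $\mathbb E[Y_S|X]-\mathbb E[Y_S|X_S]$, so (9) gives $\Xi_s\preceq mG^2$. Since $A\succeq G$, we have $GA^{-1}G\preceq G$. By (7) and (11),
$$\phi(\Lambda_s^{-1}\Xi_s)\le m\,\phi(G\Lambda_s^{-1}G)\le m(9g_s+a_s)\le52\epsilon m^6t_s.$$

*Step 5: Removing the seeds.* Order the blocks $U_{s,T}$ by increasing $s$ and apply Lemma 3. The mutual information to be exceeded for a block at level $s$ is at most
$$I(U_1,\dots,U_s;Y|X)=\tfrac12\log\frac{|Q_s|}{|Q|}\le\tfrac12(a_s+2g_s)\le12\epsilon m^5t_s.$$
Here we used $|N|\le\prod_S|N_{SS}|$, together with (9) and (7). One node of $T$ draws the index and broadcasts it on the tree.

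Thus level $s$ uses only links of capacity at least $t_s$. It puts a load of at most $\kappa_2\epsilon m^8t_s$ on each of them, where $\kappa_2$ is absolute. The $t_s$ grow geometrically, so the total load on a link is at most $2\kappa_2c_{ij}/\kappa$. Any $\kappa>2\kappa_2$ works. ∎

## Appendix A

We prove Lemma 1.

*Reduction to smooth factors.* The trace bounds keep $B$ bounded. So the conclusion survives any limit in which $\Delta$ and the four divergences converge. Each conditional divergence is a difference of divergences of marginals.

First replace $a,b$ by $\min(a,L),\min(b,L)$ and normalize. The unnormalized marginal densities increase to those of $\nu$. Since $D(\nu\|\gamma)<\infty$, the divergences and second moments converge by dominated convergence. Next convolve the bounded factors with a narrow Gaussian and add a small constant. Bounded convergence applies to this step. We may therefore assume that $a$ and $b$ are smooth, bounded, bounded away from zero, and have bounded gradients.

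Put $s_1=\nabla\log a(V_1)$, $s_2=\nabla\log b(V_2)$ and $e=P(V-\mu)$. Integrating by parts once in each variable gives
$$\mathbb E_\nu s_1s_2^T=\mathbb E_\gamma\nabla a\,\nabla b^T=\mathbb E_\nu e_1e_2^T-P_{12}=\Delta_{12}.\tag{13}$$

*The chain.* Under $\gamma$ we have the Markov chain $V_1-X_1-X_2-V_2$, and $\operatorname{Cov}_\gamma(X_i|X_j)=K_i^x$. In canonical coordinates, $(X_1,X_2)$ consists of independent pairs with correlations $\rho_l\in(0,1)$, together with independent unpaired coordinates.

Fix $k\ge1$. Join each pair by a stationary Gaussian Markov chain with $k$ intermediate terms and one-step correlation $\rho_l^{1/(k+1)}$. Collecting the $r$th terms in $W_r$ gives a Gaussian Markov chain
$$V_1-W_0-W_1-\cdots-W_k-W_{k+1}-V_2,\qquad W_0=X_1,\quad W_{k+1}=X_2.$$
Extend $\nu$ by keeping the density $a(V_1)b(V_2)$. The chain is Markov under $\nu$ as well.

Let $C_r=\operatorname{Cov}_\gamma(V_1|W_r)-\operatorname{Cov}_\gamma(V_1|X_1)$. Concavity gives $1-\rho^{2t}\ge t(1-\rho^2)$ for $t\in[0,1]$, so $\operatorname{Cov}_\gamma(X_1|W_r)\succeq\frac r{k+1}K_1^x$. The regression matrix of $V_1$ on $X_1$ is $K_1^{\cdot x}(K_1^x)^{-1}$. Hence
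$$C_r\succeq\frac r{k+1}K_1^\flat,\qquad\operatorname{Cov}_\gamma(V_1|X_1)=K_1-K_1^\flat.\tag{14}$$

For $0\le r\le k+1$, let $\Phi_r$ and $\Psi_r$ be the second moment matrices, under $\nu$, of $\mathbb E_\nu[s_1|W_r]$ and $\mathbb E_\nu[s_2|W_r]$. Given $W_r$, the vectors $s_1$ and $s_2$ are independent. So (13) gives
$$B_r:=\begin{pmatrix}\Phi_r&\Delta_{12}\\\Delta_{21}&\Psi_r\end{pmatrix}\succeq0.$$
By the Markov property and Jensen's inequality, $\Phi_r$ decreases and $\Psi_r$ increases with $r$.

*One step.* Let $A,A'$ be consecutive members of $V_1,W_0,\dots,W_k$. Put $\chi=\mathbb E_\gamma[V_1|A]-\mathbb E_\gamma[V_1|A']$ and $\bar s=\mathbb E_\nu[s_1|A']$. Under $\gamma$ and given $A'$, the vector $\chi$ is centered Gaussian with covariance
$$J=\operatorname{Cov}_\gamma(V_1|A')-\operatorname{Cov}_\gamma(V_1|A),$$
and it is independent of $V_1-\chi$. Under $\nu$, the conditional law of $(V_1,A)$ given $A'$ is reweighted by $a(V_1)$. Gaussian integration by parts therefore gives $\mathbb E_\nu[\chi|A']=J\bar s$. The variational formula for divergence, with test function $\bar s^T\chi$, yields
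$$D(A|A')\ge\mathbb E_\nu\big[\bar s^TJ\bar s-\tfrac12\bar s^TJ\bar s\big]=\tfrac12\operatorname{tr}\big(J\,\mathbb E_\nu\bar s\bar s^T\big).\tag{15}$$

*Summation.* The law of the $W_r$ given $X$ is the same under $\nu$ and $\gamma$. So the chain rule gives $D(X_1|X_2)=\sum_{r=1}^{k+1}D(W_{r-1}|W_r)$. Drop the last term, apply (15), sum by parts, and use (14):
$$\begin{aligned}2D(X_1|X_2)&\ge\sum_{r=1}^k\operatorname{tr}\big((C_r-C_{r-1})\Phi_r\big)\\&=\sum_{r=1}^{k-1}\operatorname{tr}\big(C_r(\Phi_r-\Phi_{r+1})\big)+\operatorname{tr}(C_k\Phi_k)\\&\ge\frac1{k+1}\sum_{r=1}^k\operatorname{tr}(K_1^\flat\Phi_r).\end{aligned}$$

Put $B=\frac1k\sum_{r=1}^kB_r$. We have shown that $2D(X_1|X_2)\ge\frac k{k+1}\operatorname{tr}(K_1^\flat B_{11})$. Since $\Phi_0\succeq B_{11}$, (14) and (15) also give
$$2D(V_1|X_1)\ge\operatorname{tr}\big((K_1-K_1^\flat)B_{11}\big).$$
Now $D(V_1|V_2)=D(X_1|X_2)+D(V_1|X_1)$, so $2D(V_1|V_2)\ge\frac k{k+1}\operatorname{tr}(K_1B_{11})$.

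Reading the chain backwards gives the same two bounds for node 2, with the same $B$. Let $k\to\infty$ along a subsequence on which $B$ converges. ∎

## Appendix B

*Proof of Lemma 2.* Each node first replaces its output by zero if its squared norm exceeds $n(1+\operatorname{tr}\Sigma)$. The total variation error still tends to zero. The node then adds independent noise of variance $\delta$ to each coordinate. Write $\mathbf Y'=\hat{\mathbf Y}+\mathbf Z$. The noise and the finite second moments make $h(\mathbf V')$ finite.

Couple $\hat{\mathbf Y}$ to a vector $\mathbf Y$ with $(\mathbf X,\mathbf Y)\sim q^{\otimes n}$, so that the event $\mathcal E=\{\hat{\mathbf Y}\ne\mathbf Y\}$ has probability $o(1)$. By the truncation and the Cauchy–Schwarz inequality,
$$\mathbb E\big[(\|\mathbf X\|^2+\|\mathbf Y\|^2+\|\hat{\mathbf Y}\|^2)1_{\mathcal E}\big]=o(n).$$
This proves the second moment bound.

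Next compare $h(\mathbf Y'|\mathbf X,1_{\mathcal E})$ with $h(\mathbf Y+\mathbf Z|\mathbf X,1_{\mathcal E})$. The contributions of $\mathcal E^c$ agree. Given $\mathcal E$, the first entropy is at least $h(\mathbf Z)$, and the second is at most $h(\mathbf Z)+\mathbb E[\|\mathbf Y\|^2\mid\mathcal E]/(2\delta)$. Hence
$$h(\mathbf Y'|\mathbf X)\ge h(\mathbf Y+\mathbf Z|\mathbf X)-\log2-o(n)\ge n\,\mathsf h(N)-o(n).\qquad∎$$

*Proof of Lemma 3.* This is the soft covering argument of [1], [3], [11], applied to seeds. Fill list $j$ with $L_j$ independent copies of $\Omega_j$. For fixed $\mathbf x$, its entries give i.i.d. codewords. Couple each of them to a codeword of the exact conditional law. Averaged over $\mathbf x$, the expected fraction of mismatches is $o(1)$. So we may assume that the codewords have the exact law.

Replace the seeds one at a time, in the order $1,\dots,p$. At step $j$, convexity of total variation lets us condition on $\mathbf X$ and the earlier chosen codewords. Averaged over the earlier lists, these have their i.i.d. law.

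Let $\imath$ be the information density of $\mathbf U_j$ and $\mathbf Y$ under this conditioning. The ratio of the new output density to the old one is an average of $L_j$ independent terms $e^{\imath}$, each of mean one. The terms with $\imath>\tau$ contribute at most $\Pr(\imath>\tau)$ to the expected total variation, where the probability is under the joint law. The rest of the average has variance at most $e^\tau/L_j$. So step $j$ costs at most
$$\Pr(\imath>\tau)+\tfrac12\sqrt{e^\tau/L_j}.$$
This tends to zero when $\tau/n$ lies strictly between the mutual information and $R_j'$.

The failure probability is unchanged on average over the lists. So some fixed lists make both errors $o(1)$. ∎

## Appendix C

We prove Lemma 4. Diagonalize $\Lambda$ and $\Xi$ simultaneously, and use independent seeds for the coordinates. It suffices to treat a scalar $\xi$ of variance $\tau$, with $\Lambda=1$, at rate $O(m^2\log(1+\tau))$. If $\tau=0$, the seed alone suffices. Every message below is broadcast on the tree and crosses each link once.

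*A protocol for bounded sums.* Suppose that the nodes hold arbitrary vectors $u_i\in\mathbb R^k$ whose sum $u$ satisfies $\|u\|^2\le k\beta^2$. The integer vector $\sum_i\lfloor u_i\rfloor$ has $\ell_1$ norm at most $k(\beta+m)$. The number $J$ of such integer vectors is at most $(2e(1+\beta+m))^k$.

Take a prime $p$ with $J^2<p\le2J^2$. These vectors are distinct modulo $p$, and a random linear form modulo $p$ identifies a given pair with probability $1/p$. So some linear form is injective on them. Each node broadcasts its value at $\lfloor u_i\rfloor$, and all nodes recover $\sum_i\lfloor u_i\rfloor$.

Each node then conveys a sample from $\mathcal N(u_i-\lfloor u_i\rfloor,\,I/|T|)$ by (6), with $p'=\mathcal N(0,I/|T|)$. The log likelihood ratio has mean at most $km/2$ and variance at most $km$. So $L=\lceil e^{km}\rceil$ gives error $o(1)$, uniformly in $u_i$. All nodes, including the sender, use the decoded sample.

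Adding these samples to the integer sum gives a common vector whose law is within $o(1)$ of $\mathcal N(u,I_k)$. The total cost is $O\big(km(m+\log(1+\beta))\big)$.

Now let $\theta\in\mathbb R^n$ list the $n$ values of $\xi$. It is a sum of vectors known to the individual nodes. If $\tau\ge1$, apply the protocol to $\theta$ with $k=n$ and $\beta^2=2\tau$. The norm condition holds with probability tending to one, and the cost is as required.

*The case $0<\tau<1$.* Put $k=\lceil4n\tau\rceil$ and $\lambda=\|\theta\|/\sqrt k$. Then $\lambda\to1/2$ in probability. We condition on the sources, and it suffices to treat source sequences along which $\lambda\to1/2$.

Let the seed contain an $n\times k$ matrix $\Gamma$ of independent standard Gaussians. Then $a=\Gamma^T\theta/\|\theta\|$ is standard Gaussian in $\mathbb R^k$. Apply the protocol above to $2\Gamma^T\theta/\sqrt k=2\lambda a$, with $\beta=2$, and halve the result. This costs $O(km^2)$, which is a rate of $O(m^2\tau)$. Up to total variation $o(1)$, the nodes obtain
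$$y=\lambda a+z/2,$$
where $z$ is standard Gaussian and independent of $\Gamma$.

Since $\|y\|^2/k\to1/2$, with high probability there is a unit vector $w$ with $\langle w,y\rangle=\|y\|^2/\sqrt k$. The nodes choose one as a fixed function of $y$ and output $\hat{\mathbf U}=\Gamma w$.

The projection of $\Gamma$ onto $\theta^\perp$ is independent of $(a,z)$. So the component of $\Gamma w$ in $\theta^\perp$ is standard Gaussian and independent of $(a,z)$. The component along $\theta$ is $\langle a,w\rangle$. Given $y$,
$$a\sim\mathcal N\Big(\frac{\lambda y}{\lambda^2+1/4},\ \frac{I}{1+4\lambda^2}\Big).$$
Also $\|y\|^2=(\lambda^2+1/4)\chi_k^2$, where $\chi_k^2$ is a chi-square variable with $k$ degrees of freedom. Outside an event of probability $o(1)$, therefore,
$$\langle a,w\rangle=\|\theta\|+\lambda\,\frac{\chi_k^2-k}{\sqrt k}+\frac{g}{\sqrt{1+4\lambda^2}},$$
where $g$ is standard Gaussian and independent of $\chi_k^2$.

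The second term converges in law to $\mathcal N(0,1/2)$. The third is an independent Gaussian whose variance tends to $1/2$. The density of their sum thus converges pointwise to the standard Gaussian density, and in $L^1$ by Scheffé's lemma. Hence, given the sources, the law of $\hat{\mathbf U}$ is within $o(1)$ of $\mathcal N(\theta,I_n)$. ∎

## References

[1] A. A. Gohari and V. Anantharam, "Generating dependent random variables over networks," *Proc. IEEE Information Theory Workshop*, 2011.

[2] P. Cuff, H. Permuter and T. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, 2010.

[3] P. Cuff, "Communication requirements for generating correlated random variables," *Proc. IEEE ISIT*, 2008.

[4] M. H. Yassaee, A. Gohari and M. R. Aref, "Channel simulation via interactive communications," arXiv:1203.3217.

[5] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," arXiv:0908.3512.

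[6] M. Braverman and J. Schneider, "Information complexity is computable," arXiv:1502.02971.

[7] M. Braverman, A. Garg, D. Pankratov and O. Weinstein, "From information to exact communication," *Proc. STOC*, 2013.

[8] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, 1999.

[9] R. Appuswamy, M. Franceschetti, N. Karamchandani and K. Zeger, "Network coding for computing: Cut-set bounds," arXiv:0912.2820.

[10] J. Draisma, E. Kushilevitz and E. Weinreb, "Partition arguments in multiparty communication complexity," *Theoretical Computer Science*, 2011.

[11] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[12] S. Satpathy and P. Cuff, "Gaussian secure source coding and Wyner's common information," *Proc. IEEE ISIT*, 2015.

[13] L. Yu, "Exact common information and exact channel synthesis for correlated Gaussian sources," arXiv:2608.26012.

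[14] F. Ebrahim Rezagah and E. Erkip, "Interactive function computation with reconstruction constraints," arXiv:1310.2291.

[15] G. Conforti and L. Tamanini, "A formula for the time derivative of the entropic cost and applications," arXiv:1912.10555.

[16] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021; arXiv:1812.03616.

[17] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[18] D. Krithivasan and S. S. Pradhan, "Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function," arXiv:0707.3461.
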